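\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}

\title{A Trichotomy for Online Learning of Nonlinear Quantum Properties\\ and the Exponential Hardness of Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation values of an unknown $n$-qubit state can be predicted online to accuracy $\eps$ with $\cO(n/\eps^2)$ mistakes. We determine how far this extends to nonlinear properties. Consider any continuous, basis-independent function of a state and a $\pm1$-valued observable that averages over classical flags. We show that exactly one of three cases occurs. The function is linear, and its mistake bound is controlled by the relative entropy to the maximally mixed state. Or it is, up to linear terms, a nonzero Petz quasi-entropy, and $\Theta(n)$ mistakes are necessary and sufficient at every small fixed accuracy. In all other cases, $n^{\Omega(\log n/\log\log n)}$ mistakes are necessary at some fixed accuracy.

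The main step is a rigidity theorem: if three eigenvalues of the state never interact in such a function, then it has the quasi-entropy form. Quasi-entropies become linear on a doubled system, where matrix multiplicative weights learns them. Any interaction of three eigenvalues can instead be used to read a three-query locally decodable code.

At inverse-polynomial accuracy we prove lower bounds of $2^{(1-\gamma)n}$, for every $\gamma>0$, for the fidelity correlator, the trace-distance correlator, the entropy of asymmetry, and the fidelity with a known mixed state. They hold for Pauli $Z$-strings, of which there are only $2^n$, and for states whose entropy is one bit below the maximum. This gives a negative answer to a question of Gong, Li, Wang and Zhang on estimating the fidelity correlator online. In contrast, the Wightman correlator and the quantum Fisher information can be learned with $\cO(n/\eps^2)$ mistakes.
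\end{abstract}

\section{Introduction}

A state $\rho$ of $n$ qubits has dimension $d=2^n$ and about $d^2$ parameters. Nevertheless, the values $\tr(\rho O)$ can be predicted from $\cO(n)$ examples at any fixed accuracy~\cite{Aar07}. The \emph{Matrix Multiplicative Weight Update} (MMWU) achieves this even when an adversary chooses the observables $O$~\cite{ACHKN}. Gong, Li, Wang and Zhang~\cite{GLWZ} gave a parameter-free algorithm whose regret depends on the relative entropy $S(\rho\|I/d)$ in place of $n$.

Many quantities that describe mixed states are not linear in $\rho$. We study the following class. A \emph{binary observable} is a Hermitian matrix $O$ with $O^2=I$, such as a Pauli string.

\begin{definition}[Correlator]\label{def:corr}
A \emph{correlator} assigns a real number $\cF(\rho,O)$ to each density matrix $\rho$ and binary observable $O$ of the same finite dimension, subject to three conditions.
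\begin{itemize}
\item \emph{Basis independence:} $\cF(U\rho U^*,UOU^*)=\cF(\rho,O)$ for unitary $U$.
\item \emph{Averaging over classical flags:} for $p\in[0,1]$,
\[
\cF\big(p\rho\oplus(1-p)\rho',\,O\oplus O'\big)=p\,\cF(\rho,O)+(1-p)\,\cF(\rho',O').
\]
\item \emph{Continuity:} $\cF$ is continuous in each fixed dimension.
\end{itemize}
\end{definition}

No formula for $\cF$ is assumed. Examples include the expectation value, the quantum Fisher information, and the \emph{fidelity correlator} $\tr\sqrt{\sqrt\rho\,O\rho O\sqrt\rho}$, which is used to define strong-to-weak spontaneous symmetry breaking (SWSSB)~\cite{Lessa}.

\begin{definition}[Online learning of a correlator]\label{def:learn}
An $n$-qubit state $\rho$ is fixed and hidden. In round $t$ the learner is shown a binary observable $O_t$, announces a number $\hat y_t$, and is then told $\cF(\rho,O_t)$. The round is a \emph{mistake} if $|\hat y_t-\cF(\rho,O_t)|>\eps$. We write $M_\cF(n,\eps)$ for the optimal worst-case expected number of mistakes, and $M_\cF(n,\eps;s)$ for the same quantity under the promise $S(\rho\|I/d)\le s$.
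\end{definition}

The learner may be randomized, has unlimited computation, and need not derive its predictions from a hypothesis state. Two questions arise.

\paragraph{(A) The extent of learnability.}
The theory for expectation values rests on the fact that $n$ qubits cannot store more than $\cO(n)$ individually retrievable bits~\cite{Nayak}. That fact concerns measurements, and a nonlinear correlator is not the mean of a measurement on $\rho$.
\begin{center}
\emph{Which correlators can be learned with polynomially many mistakes,\\ and for which ones does a nearly maximally mixed target help?}
\end{center}

\paragraph{(B) The fidelity correlator.}
Gong et al.\ treat convex losses. They leave the estimation of non-convex properties as an open direction, with the fidelity correlator as their example~\cite[Section~1.4]{GLWZ}.
\begin{center}
\emph{Can the fidelity correlator be learned with $\mathrm{poly}(n,1/\eps)$ mistakes?}
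\end{center}

We settle (A) at fixed accuracy by a complete classification, and we show that the answer to (B) is no.

\subsection{Our results}

\subsubsection{Classifying the learnable correlators}

Call $\cF$ \emph{quadratic} if, for every spectral decomposition $\rho=\sum_a\lambda_ae_ae_a^*$,
\begin{equation}\label{eq:quad}
\cF(\rho,O)=\alpha+\beta\tr(\rho O)+\sum_{a,b}\kappa(\lambda_a,\lambda_b)\,|e_a^*Oe_b|^2 .
\end{equation}
Here $\alpha,\beta\in\R$, and $\kappa:[0,\infty)^2\to\R$ is continuous, symmetric and homogeneous of degree one, with $\kappa(x,0)=0$. The double sum is a quasi-entropy in the sense of Petz~\cite{Petz}. If $\kappa=0$ we call $\cF$ \emph{linear}.

\begin{theorem}[Trichotomy]\label{thm:main}
Every correlator $\cF$ falls into exactly one of the following cases.
\begin{enumerate}
\item $\cF$ is linear. Then $M_\cF(n,\eps;s)\le 8\beta^2s/\eps^2$, independently of $n$.
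\item $\cF$ is quadratic and not linear. Then for every $\eps>0$ there is $C_\eps$ with $M_\cF(n,\eps)\le C_\eps n$. Moreover, there are $\eps,s,c>0$ with $M_\cF(n,\eps;s)\ge cn$ for all large $n$.
\item $\cF$ is not quadratic. Then there are $\eps,s,c>0$ such that, for all large $n$,
\[
M_\cF(n,\eps;s)\ \ge\ n^{c\log n/\log\log n}.
\]
\end{enumerate}
\end{theorem}

Thus a correlator has a polynomial mistake bound at every fixed accuracy if and only if it has the form~\eqref{eq:quad}, and the bound is then automatically linear in $n$. A mistake bound that depends only on $S(\rho\|I/d)$ and $\eps$, of the kind studied in~\cite{GLWZ}, exists only for linear correlators.

Hardness can often be read off from a single qubit. If $\rho=\psi\psi^*$ is pure, then $\cF(\rho,O)=h(\psi^*O\psi)$ for a continuous function $h:[-1,1]\to\R$ (Lemma~\ref{lem:compress}). We call $h$ the \emph{profile} of $\cF$. The profile of a quadratic correlator is a polynomial of degree at most two, so any other profile places $\cF$ in Case~3. A singularity of the profile has a much stronger effect.

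\begin{theorem}[Exponential lower bound; see Theorem~\ref{thm:exp} and Corollary~\ref{cor:exp}]\label{thm:expintro}
Suppose that $\theta\mapsto h(\cos\theta)$ is not infinitely differentiable. For every $\gamma\in(0,1)$ there is $C$ such that
\[
M_\cF(n,n^{-C};\log4)\ \ge\ 2^{(1-\gamma)n}
\]
for infinitely many $n$. This holds even if every observable is a $Z$-string, that is, an element of $\{I,Z\}^{\otimes n}$.
\end{theorem}

For $Z$-strings, a learner that simply memorizes past answers makes at most $2^n$ mistakes. The exponent in Theorem~\ref{thm:expintro} is therefore optimal up to $\gamma$.

\subsubsection{Applications to properties of mixed states}

Table~\ref{tab} lists the consequences for specific properties. For these properties the exponential bounds hold for all large $n$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Property & Formula & Accuracy & Mistakes\\
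\hline
Wightman correlator & $\tr(\sqrt\rho\,O\sqrt\rho\,O)$ & any $\eps$ & $\cO(n/\eps^2)$\\
Quantum Fisher information & $\sum_{a,b}\frac{2(\lambda_a-\lambda_b)^2}{\lambda_a+\lambda_b}|e_a^*Oe_b|^2$ & any $\eps$ & $\cO(n/\eps^2)$\\
Normalized R\'enyi-$2$ & $\tr[(\rho O)^2]/\tr\rho^2$ & any $\eps$ & $\cO(n/\eps^2)$\\
\hline
Normalized R\'enyi-$k$, $k\ge3$ & $\tr[(\rho O)^k]/\tr\rho^k$ & a constant & $n^{\Omega(\log n/\log\log n)}$\\
Schatten-$p$, $p\ne2$ & $\tr|\rho^{1/(2p)}O\rho^{1/(2p)}|^p$ & a constant & $n^{\Omega(\log n/\log\log n)}$\\
\hline
Fidelity correlator & $\tr\sqrt{\sqrt\rho\,O\rho O\sqrt\rho}$ & $n^{-5/\gamma}$ & $\ge2^{(1-\gamma)n}$\\
Trace-distance correlator & $\frac12\|\rho-O\rho O\|_1$ & $n^{-5/\gamma}$ & $\ge2^{(1-\gamma)n}$\\
Entropy of asymmetry & $S\big(\frac12(\rho+O\rho O)\big)-S(\rho)$ & $n^{-7/\gamma}$ & $\ge2^{(1-\gamma)n}$\\
Fidelity with a known state & $F\big(\rho,(I+O)/d\big)$ & $n^{-5/\gamma}$ & $\ge2^{(1-\gamma)n}$\\
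\hline
\end{tabular}
\caption{Mistake bounds for $n$-qubit states. The three groups are Corollaries~\ref{cor:easy}, \ref{cor:medium} and~\ref{cor:hard}.}\label{tab}
\end{table}

\paragraph{Diagnostics of symmetry breaking.}
The Wightman correlator lies between the fidelity correlator and its square, so the two define the same notion of SWSSB~\cite{Liu,Weinstein}. As targets for prediction they are exponentially far apart.

\paragraph{Regret.}
Our lower bounds come from sequences on which each round is a mistake with probability at least $1/2$. Under the absolute estimation loss, the regret for the fidelity correlator is therefore at least $\frac12n^{-5/\gamma}T$ for every horizon $T\le2^{(1-\gamma)n}$. The hard states have $S(\rho\|I/d)=\log 2$, so their expectation values can be learned with regret $\cO(\sqrt T)$. The lower bounds also hold for learning from independent random examples (Lemma~\ref{lem:shatter}).

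\subsection{Overview of techniques}

\paragraph{Degree of a correlator.}
Fix the observable and the eigenbasis of the state, and regard $\cF$ as a function of the eigenvalues. Its \emph{degree} is the largest number of distinct eigenvalues in which it can have a nonzero mixed difference. The three cases of Theorem~\ref{thm:main} correspond to degree at most one, exactly two, and at least three.

\paragraph{Rigidity in degree two.}
A correlator of degree two is a sum of terms, each an unknown function of two eigenvalues and a $2\times2$ block of $O$. When two eigenvalues coincide, we can rotate their eigenvectors without changing the sum. Three such rotations determine the dependence on $O$ and give~\eqref{eq:quad}. A Fourier transform in $\log(\lambda_a/\lambda_b)$ then expresses the quasi-entropy through expectation values of $O\otimes\overline O$, which MMWU can learn.

\paragraph{Decoding in degree three.}
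We write a codeword into the spectrum of a diagonal state. The $i$-th observable couples the basis vectors in the triples that a local decoder would query to recover the $i$-th message bit. A classical flag masks the three symbols and preserves their parity. This removes every contribution to $\cF$ except a constant and the third difference, so the correlator reveals the message bit. Three-query codes can hold superpolynomially many bits in the logarithm of their length.

\paragraph{Long cycles.}
For exponentially many bits we use polynomials of high degree over a finite field, decoded by summing along a line. We arrange that a Pauli string, compressed to the support of the state, becomes a direct sum of weighted cycles, one for each line. The decoded bit determines the phase around every cycle. A phase change of $\pi$ on a cycle of length $k$ is visible through the $k$-th Fourier coefficient of $h(\cos\theta)$. For the fidelity correlator, $h(t)=|t|$, and this coefficient has order $k^{-2}$ for even $k$.

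\subsection{Related works}

\paragraph{Learning quantum states.}
The linear case is due to~\cite{Aar07,ACHKN}, and its dependence on relative entropy is the subject of~\cite{GLWZ}. Case~1 of Theorem~\ref{thm:main} is not new and is included for comparison. The nonlinear results of~\cite{GLWZ} bound the regret for minimizing convex losses such as $\tr(O_t\rho_t^2)$, which differs from predicting their values. Unnormalized polynomials such as $\tr(\rho O\rho O)$ are linear in a tensor power of $\rho$ and are covered by the linear theory. They do not average over flags. Lower bounds on the number of copies needed to estimate a property do not imply mistake bounds: the entropy $S(\rho)$, for example, is learned here from a single label. Ver Steeg and Wehner~\cite{VSW} derived unlearnability from strong random access codes in theories beyond quantum mechanics.

\paragraph{Locally decodable codes.}
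We use the codes of Efremenko~\cite{Efr}, which build on~\cite{Yek,Gro}. The closest precedent for Case~3 is the work of Bri\"et, Naor and Regev~\cite{BNR}, who used these codes to show that certain threefold projective tensor products have no finite cotype. The boundary between two and three parallels the exponential lower bound for two-query codes~\cite{KdW}. Raz~\cite{Raz} and Aaronson~\cite{Aar18} stored low-degree extensions in small quantum states and read them with a prover or with non-collapsing measurements. A recent result in a similar spirit gives polynomial-cost quantum protocols for conditional disclosure of secrets for every function~\cite{CDS}.

\paragraph{Spectra of cycles.}
Cycle gadgets appear in streaming lower bounds~\cite{VY}, including those for Schatten norms~\cite{LW}, where even exponents are also exceptional. Those results bound classical communication. A mistake bound requires a single small object to realize every pattern of answers to a fixed list of queries, which is what the codes provide.

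\paragraph{Quasi-entropies.}
Writing the Wightman correlator as an expectation value in the canonical purification is known~\cite{Liu,Weinstein}, and Fourier representations of kernels like $\kappa$ are standard in the theory of matrix means~\cite{HK}. Our upper bound combines these ideas with MMWU. To our knowledge, the converse and the exponential lower bounds are new.

\subsection{Outlook}

\paragraph{Fixed accuracy.}
We do not prove an exponential lower bound at fixed accuracy. For the fidelity correlator we obtain $\exp((\log n)^{A})$ for every $A$, at an accuracy that depends on $A$. In the other direction, Lemmas~\ref{lem:embed} and~\ref{lem:unbounded} show that a bound of $2^{o(n)}$ at every fixed accuracy would force all constant-query codes of Definition~\ref{def:code} to have superpolynomial length.

\paragraph{The exponent for arbitrary observables.}
At inverse-polynomial accuracy our bound is nearly $2^n$, whereas a state has $4^n$ parameters. We do not know whether general observables can force nearly $4^n$ mistakes.

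\paragraph{Other probes.}
Theorem~\ref{thm:main} concerns binary observables. A classification for functions of $\rho$ and a known state or channel remains open.

\subsection{Roadmap}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:rigid} proves the rigidity theorem, and Section~\ref{sec:alg} gives the learner. Section~\ref{sec:lower} proves the lower bounds and completes Theorems~\ref{thm:main} and~\ref{thm:expintro}. Section~\ref{sec:app} derives Table~\ref{tab}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Logarithms are natural unless a base is shown. We write $S(\rho)=-\tr\rho\log\rho$, so that $S(\rho\|I/d)=\log d-S(\rho)$. If $\rho\preceq CI/d$, then $S(\rho\|I/d)\le\log C$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, where $\|\cdot\|_1$ is the trace norm. A \emph{contraction} always means a Hermitian matrix of operator norm at most one. A bar denotes entrywise complex conjugation, and $|s|$ is the Hamming weight of a bit string $s$. The letters $X$ and $Z$ denote Pauli matrices.

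\subsection{The MMWU baseline and shattering}

We use the standard regret bound for MMWU~\cite{TRW,AK}, in the form recalled in~\cite[Section~2.1]{GLWZ}.

\begin{lemma}[MMWU]\label{lem:mmwu}
Let $G_1,\dots,G_T$ be $D\times D$ contractions and let $\eta>0$. Let $\omega_t$ be the density matrix proportional to $\exp(-\eta\sum_{j<t}G_j)$. Then every density matrix $\omega$ satisfies
\[
\sum_{t=1}^T\tr\big[G_t(\omega_t-\omega)\big]\le\frac{S(\omega\|I/D)}{\eta}+\frac{\eta T}{2}.
\]
\end{lemma}

All our lower bounds pass through the following standard argument.

\begin{lemma}[Shattering]\label{lem:shatter}
Suppose there are states $\rho_x$ for $x\in\{0,1\}^K$, observables $O_1,\dots,O_K$, and numbers $v_0,v_1$ with $|v_0-v_1|>2\eps$, such that $\cF(\rho_x,O_i)=v_{x_i}$ for all $x$ and $i$. Then for every learner and every $T\le K$, some $\rho_x$ forces at least $T/2$ expected mistakes in $T$ rounds. Likewise, given at most $K/2$ labelled examples with independent uniform indices, a learner errs on a fresh example with probability at least $1/4$ for some $\rho_x$.
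\end{lemma}

\begin{proof}
Draw $x$ uniformly and present $O_1,O_2,\dots$ in order. Before the $i$-th answer is revealed, $x_i$ is independent of the learner's view. A prediction is within $\eps$ of at most one of $v_0,v_1$, so it is a mistake with probability at least $1/2$. In the second setting, the fresh index is unseen with probability at least $1/2$, and the same argument applies.
\end{proof}

\subsection{Locally decodable codes}

\begin{definition}[Parity code]\label{def:code}
A \emph{$k$-query parity code} of length $N$ for $K$ bits consists of a set $\Omega$ of size $N$, permutations $\pi_{i,j}$ of $\Omega$, and functions $c_{x,j}:\Omega\to\{0,1\}$, where $i\in[K]$, $j\in[k]$ and $x\in\{0,1\}^K$. For uniform $w\in\Omega$, the bit
\[
c_{x,1}(\pi_{i,1}(w))\oplus\dots\oplus c_{x,k}(\pi_{i,k}(w))
\]
must be identically zero if $x_i=0$, and unbiased if $x_i=1$.
\end{definition}

The following statement records the decoding identity of Efremenko's matching vector codes.

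\begin{lemma}[Efremenko~\cite{Efr}, using~\cite{Gro}]\label{lem:efr}
For each integer $r\ge2$ there are an integer $m$, a finite field $\F$ of characteristic two, elements $a_1,\dots,a_k\in\F$ with $2\le k\le2^r$, and $c>0$ with the following property. For every large $\ell$ there are an integer
\[
K\ge\exp\big(c(\log \ell)^r/(\log\log \ell)^{r-1}\big),
\]
functions $C_x:\mathbb Z_m^\ell\to\F$ for $x\in\F^K$, shifts $s_{i,j}\in\mathbb Z_m^\ell$, and nonzero $g_{i,w}\in\F$, such that
\[
\sum_{j=1}^ka_jC_x(w+s_{i,j})=g_{i,w}\,x_i\qquad\text{for all }x,\ i\text{ and }w\in\mathbb Z_m^\ell.
\]
For $r=2$ one may take $k=3$, with $m=511$ and $\F=\F_{512}$.
\end{lemma}

\begin{corollary}\label{cor:codes}
There are two-query parity codes with $N=2^{K+1}$. In the setting of Lemma~\ref{lem:efr}, there are $k$-query parity codes for $K$ bits with $N=|\F|\,m^\ell$.
\end{corollary}

\begin{proof}
For the second claim, let $L:\F\to\F_2$ be a nonzero $\F_2$-linear map. Take $\Omega=\mathbb Z_m^\ell\times\F$ and
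\[
\pi_{i,j}(w,z)=(w+s_{i,j},z),\qquad c_{x,j}(w,z)=L\big(za_jC_x(w)\big).
\]
The parity is $L(zg_{i,w}x_i)$, which has the required distribution. The first claim is the same construction applied to the Hadamard code $C_x(w)=\langle x,w\rangle$ on $\F_2^K$, for which $C_x(w)+C_x(w+e_i)=x_i$.
\end{proof}

\subsection{Basic properties of correlators}

Extend $\cF$ to positive semidefinite $A$ by $\cF(A,O)=\tr(A)\,\cF(A/\tr A,O)$ and $\cF(0,O)=0$. The extension is homogeneous of degree one and additive over direct sums. It is continuous, including at $A=0$, because $\cF$ is bounded on states of a fixed dimension.

\begin{lemma}[Compression]\label{lem:compress}
A correlator extends to pairs $(A,T)$ with $T$ a contraction. The extension is continuous, homogeneous in $A$, additive over direct sums, and satisfies
\begin{equation}\label{eq:iso}
\cF(VAV^*,T)=\cF(A,V^*TV)\qquad\text{for every isometry }V.
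\end{equation}
With $h(t)=\cF(1,t)$ defined by the $1\times1$ case, $\cF(I,T)=\tr h(T)$.
\end{lemma}

\begin{proof}
Let $V:\cH\to\cH'$ be an isometry, let $O$ be a binary observable on $\cH'$, and put $T=V^*OV$. The subspace $V\cH+OV\cH$ is invariant under $O$ and contains the range of $VAV^*$. By additivity, its orthogonal complement contributes nothing to $\cF(VAV^*,O)$.

Inner products between vectors of the form $V\xi+OV\zeta$ are determined by $T$. Hence, if $(V_1,O_1)$ has the same compression $T$, the map $V\xi+OV\zeta\mapsto V_1\xi+O_1V_1\zeta$ is a well-defined unitary between the two subspaces. It carries $V$ to $V_1$ and $O$ to $O_1$. So $\cF(VAV^*,O)$ depends only on $(A,T)$, and we define $\cF(A,T)$ to be this value. Taking $V=I$ shows that this agrees with the original function on binary observables.

Every contraction $T$ is the upper left block of the binary observable
\[
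\begin{pmatrix}T&\sqrt{I-T^2}\\ \sqrt{I-T^2}&-T\end{pmatrix}.
\]
The extension is therefore defined everywhere and continuous. Direct sums of dilations give additivity, and composition of isometries gives~\eqref{eq:iso}. Diagonalizing $T$ gives the last claim.
\end{proof}

\section{Rigidity of Correlators of Degree Two}\label{sec:rigid}

Fix a binary observable $O$ of dimension $d_0$, and put $f(\lambda)=\cF(\diag\lambda,O)$ for $\lambda\in[0,\infty)^{d_0}$. Choose $k$ distinct coordinates, which we may number $1,\dots,k$. Choose two values $\lambda_j^0,\lambda_j^1$ for each $j\le k$, and one value $\lambda_j$ for each $j>k$. The associated \emph{difference of order $k$} is
\begin{equation}\label{eq:diff}
\delta=\sum_{s\in\{0,1\}^k}(-1)^{|s|}f(\lambda_1^{s_1},\dots,\lambda_k^{s_k},\lambda_{k+1},\dots,\lambda_{d_0}).
\end{equation}
We say that $\cF$ has \emph{degree less than $k$} if all these differences vanish, in every dimension and for every $O$. Differences of higher order then vanish too, since they are signed sums of differences of order $k$.

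Let $\lambda_R$ be the vector $\lambda$ with the coordinates outside $R$ set to zero. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
f(\lambda)=\sum_{J\subseteq[d_0]}f_J(\lambda),\qquad f_J(\lambda)=\sum_{R\subseteq J}(-1)^{|J\setminus R|}f(\lambda_R).
\end{equation}
Each $f_J$ depends only on the coordinates in $J$, and is a difference of order $|J|$ up to sign. If the degree is less than $k$, only the terms with $|J|<k$ survive. By dilation, the same holds with a contraction in place of $O$.

\begin{theorem}[Main technical result]\label{thm:rigid}
A correlator has degree at most two if and only if it is quadratic.
\end{theorem}

\begin{proof}
Each term of~\eqref{eq:quad} involves at most two eigenvalues, once $\alpha$ is written as $\alpha\sum_a\lambda_a$. So a quadratic correlator has degree at most two.

Conversely, assume that the degree is at most two. For $x,y\ge0$ and a $2\times2$ contraction, define
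\[
G(x,y;s,t,|z|^2)=\cF\left(\begin{pmatrix}x&0\\0&y\end{pmatrix},\begin{pmatrix}s&z\\ \bar z&t\end{pmatrix}\right)-x\,h(s)-y\,h(t).
\]
The phase of $z$ is irrelevant, by conjugation with a diagonal unitary. Additivity gives $G(x,y;s,t,0)=0$, and exchanging the basis vectors gives $G(x,y;s,t,w)=G(y,x;t,s,w)$. By~\eqref{eq:mobius} and~\eqref{eq:iso}, every contraction $T$ satisfies
\begin{equation}\label{eq:pairs}
\cF(\diag\lambda,T)=\sum_a\lambda_ah(T_{aa})+\sum_{a<b}G\big(\lambda_a,\lambda_b;T_{aa},T_{bb},|T_{ab}|^2\big).
\end{equation}
Apply this to $\lambda=(x,y,y)$ and $T=\left(\begin{smallmatrix}s&v^*\\ v&T'\end{smallmatrix}\right)$, where $v\in\C^2$. We obtain
\begin{equation}\label{eq:rot}
\sum_{b=1}^2G\big(x,y;s,T'_{bb},|v_b|^2\big)=\cF(\diag(x,y,y),T)-x\,h(s)-\cF(yI_2,T').
\end{equation}
The right side is unchanged when $(v,T')$ is replaced by $(Rv,RT'R^*)$ for a $2\times2$ unitary $R$. Hence so is the left side.

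\medskip\noindent\emph{Step 1: $G$ is linear in its last argument.}
Fix $s,t\in(-1,1)$. The values $w=|z|^2$ for which the $2\times2$ matrix is a contraction form an interval $[0,w_0]$ with $w_0>0$. Let $w_1,w_2\ge0$ with $w_1+w_2\le w_0$. Take $T'=tI_2$ and $v=(\sqrt{w_1+w_2},0)$, so that $T$ is a contraction. Rotating $v$ to $(\sqrt{w_1},\sqrt{w_2})$ in~\eqref{eq:rot} gives
\[
G(x,y;s,t,w_1+w_2)=G(x,y;s,t,w_1)+G(x,y;s,t,w_2).
\]
By continuity, $G(x,y;s,t,w)=w\,g(x,y;s,t)$ on $[0,w_0]$ for some function $g$.

\medskip\noindent\emph{Step 2: the slope does not depend on $s$ or $t$.}
Let $s,t_1,t_2\in(-1,1)$. Take $T'=\diag(t_1,t_2)$ and $v=(\sqrt w,0)$, with $w>0$ small enough that $T$ is a contraction. Let $R$ be the Hadamard matrix. After this rotation both diagonal entries of $T'$ equal $(t_1+t_2)/2$, and $|v_1|^2=|v_2|^2=w/2$. So~\eqref{eq:rot} gives
\[
g(x,y;s,t_1)=g\big(x,y;s,\tfrac12(t_1+t_2)\big).
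\]
The right side is symmetric in $t_1,t_2$, so $g$ does not depend on $t$. By the symmetry of $G$, it does not depend on $s$ either. Write $g=2\kappa(x,y)$. Then
\begin{equation}\label{eq:G}
G(x,y;s,t,w)=2\kappa(x,y)\,w.
\end{equation}
This also holds when $|s|=1$ or $|t|=1$, since a contraction then has $z=0$. The formula $\kappa(x,y)=\frac12G(x,y;0,0,1)$ shows that $\kappa$ is continuous, symmetric and homogeneous. Equation~\eqref{eq:iso} gives $\kappa(x,0)=0$.

\medskip\noindent\emph{Step 3: the profile is a polynomial of degree at most two.}
Evaluate $\cF(I_2,\diag(t_1,t_2))$ by~\eqref{eq:pairs}, once in the standard basis and once in the Hadamard basis. For $t_1,t_2\in[-1,1]$ this gives
\[
h(t_1)+h(t_2)=2h\Big(\frac{t_1+t_2}2\Big)+2\kappa(1,1)\Big(\frac{t_1-t_2}2\Big)^2.
\]
The function $\kappa(1,1)t^2$ satisfies the same identity. So $h(t)-\kappa(1,1)t^2$ is continuous and preserves midpoints, and therefore equals $\alpha+\beta t$ for some $\alpha,\beta$.

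Substitute this and~\eqref{eq:G} into~\eqref{eq:pairs}, and use $\lambda_a\kappa(1,1)=\kappa(\lambda_a,\lambda_a)$. The result is~\eqref{eq:quad}.
\end{proof}

\section{Algorithm and Analysis}\label{sec:alg}

Throughout this section $\cF$ is quadratic, with data $\alpha,\beta,\kappa$.

\subsection{Linearization on a doubled system}

A finite real signed measure $\nu$ on $\R$ \emph{represents $\kappa$ within $\delta$} if
\[
\Big|\kappa(x,y)-\sqrt{xy}\int(y/x)^{it}\,d\nu(t)\Big|\le\delta\,(x+y)\qquad\text{for all }x,y>0.
\]

\begin{lemma}\label{lem:nu}
For every $\delta>0$, some measure represents $\kappa$ within $\delta$.
\end{lemma}

\begin{proof}
By homogeneity, $\kappa(x,y)=(x+y)\psi(u)$ with $u=\log(y/x)$. The function $\psi$ is even and continuous, and tends to $\kappa(1,0)=0$ as $|u|\to\infty$. Choose an even, smooth, compactly supported $\tilde\psi$ with $\sup|\psi-\tilde\psi|\le\delta$. Fourier inversion gives
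\[
2\cosh(u/2)\,\tilde\psi(u)=\int e^{itu}\,d\nu(t)
\]
for a measure $\nu$ with a real integrable density. Since $2\sqrt{xy}\cosh(u/2)=x+y$, this $\nu$ has the required property.
\end{proof}

The measure $\nu$ does not depend on the dimension. Let $\nu=\nu_+-\nu_-$ be its Jordan decomposition, and put
\[
B=|\beta|+\nu_+(\R)+\nu_-(\R),\qquad
\widehat O=\sgn(\beta)\,O\ \oplus\ (O\otimes\overline O)\ \oplus\ (-O\otimes\overline O).
\]
Thus $\widehat O$ is a contraction of dimension $D=d+2d^2$.

\begin{lemma}[Linearization]\label{lem:lift}
If $\nu$ represents $\kappa$ within $\delta$, then for each state $\rho$ there is a $D\times D$ density matrix $\omega_\rho$ such that, for every binary observable $O$,
\[
\big|\cF(\rho,O)-\alpha-B\tr(\omega_\rho\widehat O)\big|\le2\delta .
\]
\end{lemma}

\begin{proof}
For $t\in\R$, consider the unit vector $\Psi_t=\sum_{a:\lambda_a>0}\lambda_a^{1/2+it}\,e_a\otimes\overline{e_a}$. It satisfies
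\[
\Psi_t^*(O\otimes\overline O)\Psi_t=\sum_{a,b:\ \lambda_a,\lambda_b>0}\sqrt{\lambda_a\lambda_b}\,(\lambda_b/\lambda_a)^{it}\,|e_a^*Oe_b|^2.
\]
Choose a density matrix $\omega_\rho$ with
\[
B\,\omega_\rho=|\beta|\rho\ \oplus\int\Psi_t\Psi_t^*\,d\nu_+(t)\ \oplus\int\Psi_t\Psi_t^*\,d\nu_-(t).
\]
Terms of~\eqref{eq:quad} with a zero eigenvalue vanish. The error is therefore at most $\delta\sum_{a,b}(\lambda_a+\lambda_b)|e_a^*Oe_b|^2=2\delta$.
\end{proof}

\subsection{The learner and its mistake bound}

The learner tolerates inexact feedback. It needs only a number $y_t$ within $\eps/8$ of $\cF(\rho,O_t)$.

\begin{algo}\label{alg}
Fix $\nu$ that represents $\kappa$ within $\eps/16$. If $B=0$, always predict $\alpha$. Otherwise set $\eta=\eps/(2B)$ and $H=0\in\C^{D\times D}$. In round $t$:
\begin{enumerate}
\item Let $\omega=e^{-\eta H}/\tr e^{-\eta H}$, and predict $\hat y_t=\alpha+B\tr(\omega\widehat O_t)$.
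\item Receive $y_t$. If $|\hat y_t-y_t|>3\eps/4$, add $\sgn(\hat y_t-y_t)\,\widehat O_t$ to $H$.
\end{enumerate}
\end{algo}

\begin{theorem}[Mistake bound]\label{thm:upper}
Algorithm~\ref{alg} makes at most $8B^2\log(3d^2)/\eps^2$ mistakes. If $\cF$ is linear, the same algorithm with $\nu=0$, run on the first block alone, makes at most $8\beta^2S(\rho\|I/d)/\eps^2$ mistakes.
\end{theorem}

\begin{proof}
If $B=0$, Lemma~\ref{lem:lift} shows that there are no mistakes. Assume $B>0$. Every mistake causes an update. By Lemma~\ref{lem:lift}, $y_t$ is within $\eps/4$ of $\alpha+B\tr(\omega_\rho\widehat O_t)$. So the matrix $G=\sgn(\hat y_t-y_t)\widehat O_t$ added in an update satisfies
\[
B\tr\big[G(\omega-\omega_\rho)\big]\ge\frac{3\eps}4-\frac{\eps}{4}=\frac{\eps}{2}=B\eta.
\]
Lemma~\ref{lem:mmwu}, applied to the first $T$ updates, gives $\eta T\le S(\omega_\rho\|I/D)/\eta+\eta T/2$. Hence
\[
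T\le 8B^2S(\omega_\rho\|I/D)/\eps^2 .
\]
In general $S(\omega_\rho\|I/D)\le\log D\le\log(3d^2)$. In the linear case $D=d$, $\omega_\rho=\rho$ and $B=|\beta|$.
\end{proof}

\section{Lower Bounds on the Number of Mistakes}\label{sec:lower}

\subsection{Lower bounds at fixed accuracy}

\begin{lemma}[Embedding a code]\label{lem:embed}
Suppose that $\cF$ has a nonzero difference of order $k\ge2$. Then there are constants $\eps,s,C>0$ such that every $k$-query parity code of length $N$ for $K$ bits gives
\[
M_\cF(n,\eps;s)\ge K/2\qquad\text{whenever }2^n\ge CN.
\]
The hard states are all diagonal in the computational basis.
\end{lemma}

\begin{proof}
Fix $O$, $d_0$ and eigenvalues for which $\delta\ne0$ in~\eqref{eq:diff}. For $b\in\{0,1\}$, let $\Phi_b$ be the sum of the values of $f$ in~\eqref{eq:diff} over the strings of parity $b$. Then $\delta=\Phi_0-\Phi_1$. Put
\[
\tau=\sum_{j\le k}\tfrac12(\lambda_j^0+\lambda_j^1)+\sum_{j>k}\lambda_j .
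\]
We have $\tau>0$ because $\delta\ne0$.

\medskip\noindent\emph{The states.}
Use a basis $\ket{j,w,r}$, where $j\in[d_0]$, $w\in\Omega$, and $r\in\{0,1\}^k$ has even parity. Let $A_x$ be diagonal, with entry $\lambda_j^{\,c_{x,j}(w)\oplus r_j}$ at $\ket{j,w,r}$ if $j\le k$, and entry $\lambda_j$ if $j>k$. Since $k\ge2$, each bit $r_j$ is unbiased. So $\tr A_x=2^{k-1}N\tau$ for every $x$. Let $\rho_x=A_x/\tr A_x$.

\medskip\noindent\emph{The observables.}
Fix $i\in[K]$, and let $\pi_{i,j}$ be the identity for $j>k$. As $(w,r)$ varies, the ordered $d_0$-tuples
\[
\big(\ket{j,\pi_{i,j}(w),r}\big)_{j\in[d_0]}
\]
partition the basis. Let $O_i$ act as $O$ on the span of each tuple. It does not depend on $x$.

\medskip\noindent\emph{The values.}
Fix $w$. As $r$ varies, the string $\big(c_{x,j}(\pi_{i,j}(w))\oplus r_j\big)_{j\le k}$ runs once through all strings whose parity is the bit $b(w)$ of Definition~\ref{def:code}. By additivity, $\cF(A_x,O_i)=\sum_w\Phi_{b(w)}$. This equals $N\Phi_0$ if $x_i=0$, and $N(\Phi_0+\Phi_1)/2$ if $x_i=1$. Therefore
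\[
\cF(\rho_x,O_i)=\frac{\Phi_0}{2^{k-1}\tau}-\frac{\delta}{2^k\tau}\,x_i .
\]

\medskip\noindent\emph{Padding to $n$ qubits.}
The dimension so far is $CN$ with $C=2^{k-1}d_0$. Take the uniform direct sum of $\lfloor d/(CN)\rfloor$ copies of the construction. Fill the remaining dimensions with zeros in the state and the identity in the observables. The values of $\cF$ do not change. The copies occupy at least $d/2$ dimensions, on which the entries of $A_x$ have mean $\tau/d_0$ and maximum at most $2\tau$. So the padded states satisfy $\rho_x\preceq4d_0I/d$. Lemma~\ref{lem:shatter} now applies with $\eps=|\delta|/(2^{k+2}\tau)$ and $s=\log(4d_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:nu} and Theorem~\ref{thm:upper}.

In Case~2, choose $x,y$ with $\kappa(x,y)\ne0$, and take $O=X$. Then $f(\lambda_1,\lambda_2)=\alpha(\lambda_1+\lambda_2)+2\kappa(\lambda_1,\lambda_2)$. Its difference on $\{0,x\}\times\{0,y\}$ is $2\kappa(x,y)\ne0$. Lemma~\ref{lem:embed} and the two-query code of Corollary~\ref{cor:codes} give $K=n-\cO(1)$.

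In Case~3, Theorem~\ref{thm:rigid} supplies a nonzero difference of order three. Use the three-query code of Corollary~\ref{cor:codes}, which has $r=2$ and $N\le2^{9\ell+9}$. We may take $\ell=n/9-\cO(1)$, and then $K\ge\exp\big(\Omega((\log n)^2/\log\log n)\big)$.
\end{proof}

\subsection{Reading the phase around a cycle}

For a profile $h$ and an integer $k\ge2$, define
\[
\hat h_k=\frac1{2\pi}\int_0^{2\pi}h(\cos\theta)\,e^{-ik\theta}\,d\theta,\qquad
\mu_k(\varphi)=\frac1k\sum_{j=0}^{k-1}h\Big(\cos\frac{\varphi+2\pi j}{k}\Big).
\]
A \emph{$k$-cycle of phase $\varphi$} is a unitary that acts on an orthonormal basis indexed by $\mathbb Z_k$ as $e_b\mapsto z_be_{b+1}$, where $\prod_bz_b=e^{i\varphi}$. Its eigenvalues are the $k$ distinct $k$-th roots of $e^{i\varphi}$.

For a unitary $W$ on $\cH$, define an isometry $V:\cH\to\C^2\otimes\cH$ and a state $\rho_W$ by
\[
V\xi=\frac{\ket0\otimes\xi+\ket1\otimes W\xi}{\sqrt2},\qquad \rho_W=\frac{VV^*}{\dim\cH}.
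\]

\begin{lemma}\label{lem:cycle}
Let $J$ be a binary observable on $\cH$ such that $JW$ is a direct sum of $k$-cycles of phase $\varphi$. Then $\cF(\rho_W,X\otimes J)=\mu_k(\varphi)$. Moreover, there is a phase $\varphi_k$ with
\[
|\mu_k(\varphi_k)-\mu_k(\varphi_k+\pi)|\ge2|\hat h_k|.
\]
\end{lemma}

\begin{proof}
The compression is $T=V^*(X\otimes J)V=\frac12\big(JW+(JW)^*\big)$. Its eigenvalues are the real parts of those of $JW$. By Lemma~\ref{lem:compress},
\[
\cF(\rho_W,X\otimes J)=\frac{\tr h(T)}{\dim\cH}=\mu_k(\varphi).
\]
The function $\mu_k$ is continuous and $2\pi$-periodic. Substituting $\theta=(\varphi+2\pi j)/k$ shows that its first Fourier coefficient is $\hat h_k$. So $\mu_k(\varphi)-\mu_k(\varphi+\pi)$ has first Fourier coefficient $2\hat h_k$, and its maximum modulus is at least $2|\hat h_k|$.
\end{proof}

\begin{lemma}\label{lem:unbounded}
If $h$ is not a polynomial, then $\cF$ has nonzero differences of every order. Consequently, for every $A$ there are $\eps,s>0$ with $M_\cF(n,\eps;s)\ge\exp((\log n)^A)$ for all large $n$.
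\end{lemma}

\begin{proof}
There are arbitrarily large $k$ with $\hat h_k\ne0$. For $u\in\{0,1\}^k$, let $W_u$ be the $k$-cycle with weights $z_b=(-1)^{u_b}e^{i\varphi_k/k}$. All the states $\rho_{W_u}$ are diagonal in the basis
\[
\big(\ket0\otimes e_b\pm e^{i\varphi_k/k}\ket1\otimes e_{b+1}\big)/\sqrt2,\qquad b\in\mathbb Z_k,
\]
and each diagonal entry depends on one bit of $u$.

Suppose that the degree of $\cF$ is less than $k$. By~\eqref{eq:mobius}, the function $u\mapsto\cF(\rho_{W_u},X\otimes I)=\mu_k(\varphi_k+\pi|u|)$ is then a sum of functions of fewer than $k$ bits. It is therefore orthogonal to $(-1)^{|u|}$, which forces $\mu_k(\varphi_k)=\mu_k(\varphi_k+\pi)$. This contradicts Lemma~\ref{lem:cycle}.

For the last claim, apply Lemma~\ref{lem:embed} to the codes of Corollary~\ref{cor:codes} with $r>A$ and $\ell=\Theta(n)$.
\end{proof}

\subsection{Exponential lower bound}

\begin{theorem}\label{thm:exp}
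Let $k\ge Q=2^r\ge4$, $m\ge1$ and $n\ge mr+\lceil\log_2k\rceil+1$. If $\eps<|\hat h_k|$, then
\[
M_\cF(n,\eps;\log4)\ \ge\ \frac12\binom{m+Q-2}{Q-1},
\]
even when every observable is a $Z$-string other than the identity. If $k$ is a power of two, the hard states are normalized projectors of rank $d/2$.
\end{theorem}

\begin{proof}
\emph{The code.}
Let $\F=\F_Q$. The homogeneous polynomials of degree $Q-1$ in $m$ variables form a space of dimension $K=\binom{m+Q-2}{Q-1}$. All their individual degrees are below $Q$, so distinct polynomials define distinct functions on $\F^m$. Hence there is a set $E\subseteq\F^m$ of size $K$ on which their values can be prescribed freely. For $x\in\{0,1\}^E$, let $P_x$ be the polynomial with $P_x(a)=x_a$ for all $a\in E$.

The sum $\sum_{t\in\F}t^j$ is $0$ for $0\le j<Q-1$, and is $1$ for $j=Q-1$. The coefficient of $t^{Q-1}$ in $P_x(y+ta)$ is $P_x(a)$. So $\sum_{t\in\F}P_x(y+ta)=P_x(a)$ for every $y$. Choose an $\F_2$-linear map $L:\F\to\F_2$ with $L(1)=1$, and put $c_x(y)=(-1)^{L(P_x(y))}$. Then
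\begin{equation}\label{eq:line}
\prod_{t\in\F}c_x(y+ta)=(-1)^{x_a}\qquad\text{for all }y\in\F^m,\ a\in E.
\end{equation}

\medskip\noindent\emph{The observables.}
Let $\cH$ have basis $\ket u\ket b$, with $u\in\F^m$ and $b\in\{0,\dots,k-1\}$ read modulo $k$. Put $J_a\ket u\ket b=\ket{u+a}\ket b$. Identify $\F^m$ with $\F_2^{mr}$ as a vector space over $\F_2$. Then $J_a$ is a tensor product of $I$'s and $X$'s on the $mr$ qubits of the first register.

\medskip\noindent\emph{The states.}
Choose $t_0,\dots,t_{k-1}\in\F$ so that $t_0,\dots,t_{Q-1}$ enumerate $\F$ and cyclically consecutive terms differ. This is possible: for $b\ge Q$, pick $t_b\notin\{t_{b-1},t_0\}$. Relabel the basis of $\cH$ as
\[
e(y,b)=\ket{y/(t_b-t_{b-1})}\,\ket b,\qquad y\in\F^m.
\]
In these labels, $J_a\,e(y,b)=e\big(y+(t_b-t_{b-1})a,\,b\big)$. Define a unitary $W_x$, which does not depend on $a$, by
\[
W_x\,e(y,b)=e^{i\varphi_k/k}\,c_{x,b}(y)\,e(y,b+1),\qquad
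c_{x,b}=\begin{cases}c_x,&0\le b<Q,\\ 1,&Q\le b<k.\end{cases}
\]

\medskip\noindent\emph{The values.}
For $a\in E$ we have
\[
J_aW_x\,e(y+t_ba,\,b)=e^{i\varphi_k/k}\,c_{x,b}(y+t_ba)\,e(y+t_{b+1}a,\,b+1).
\]
As $y$ ranges over $\F^m$, the $k$-tuples $\big(e(y+t_ba,b)\big)_b$ partition the basis. On each tuple, $J_aW_x$ is a $k$-cycle, and by~\eqref{eq:line} its phase is $\varphi_k+\pi x_a$. Lemma~\ref{lem:cycle} gives
\[
\cF(\rho_{W_x},X\otimes J_a)=\mu_k(\varphi_k+\pi x_a).
\]
The two possible values differ by at least $2|\hat h_k|>2\eps$.

\medskip\noindent\emph{Padding to $n$ qubits.}
Embed the register $b$ into $\lceil\log_2k\rceil$ qubits, and add maximally mixed qubits until there are $n$. The observables act as the identity on all these qubits, and the values of $\cF$ are unchanged. Each state is a normalized projector of rank greater than $d/4$, and of rank exactly $d/2$ if $k$ is a power of two. Conjugating everything by Hadamard gates turns the observables into $Z$-strings. Lemma~\ref{lem:shatter} completes the proof.
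\end{proof}

\begin{corollary}\label{cor:exp}
Fix $\gamma\in(0,1)$ and let $n$ be large. If $2n^{2/\gamma}\le k\le4n^{2/\gamma}$ and $\eps<|\hat h_k|$, then Theorem~\ref{thm:exp} gives a lower bound of $2^{(1-\gamma)n}$ mistakes.
\end{corollary}

\begin{proof}
Let $Q=2^r$ be the largest power of two not exceeding $k$. Then $Q\ge n^{2/\gamma}$ and $r=\cO_\gamma(\log n)$. The choice $m=\lfloor(n-2)/r\rfloor-1$ satisfies the hypothesis of Theorem~\ref{thm:exp}, and
\[
\binom{m+Q-2}{m-1}\ge\Big(\frac Qn\Big)^{m-1}\ge2^{(1-\gamma/2)r(m-1)}\ge2^{(1-\gamma/2)(n-2-3r)}\ge2\cdot2^{(1-\gamma)n}
\]
for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expintro}]
A continuous periodic function whose Fourier coefficients decay faster than every power is smooth. So there is $A>0$ with $|\hat h_k|>k^{-A}$ for infinitely many $k$. For each large such $k$, take $n=\lfloor(k/2)^{\gamma/2}\rfloor$. Then $2n^{2/\gamma}\le k\le4n^{2/\gamma}\le n^{3/\gamma}$. Corollary~\ref{cor:exp} applies with $\eps=n^{-3A/\gamma}$.
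\end{proof}

\section{Applications to Properties of Mixed States}\label{sec:app}

\subsection{Learnable properties}

\begin{corollary}\label{cor:easy}
The Wightman correlator, the quantum Fisher information and the normalized R\'enyi-$2$ correlator can each be learned with $\cO(n/\eps^2)$ mistakes.
\end{corollary}

\begin{proof}
The Wightman correlator has $\alpha=\beta=0$ and $\kappa(x,y)=\sqrt{xy}$. The unit point mass at $0$ represents $\kappa$ exactly, so Theorem~\ref{thm:upper} applies with $B=1$.

Since $O^2=I$, the quantum Fisher information has $\alpha=4$, $\beta=0$ and
\[
\kappa(x,y)=-\frac{8xy}{x+y}=-4\sqrt{xy}\int_\R\frac{(y/x)^{it}}{\cosh(\pi t)}\,dt .
\]
Here we used $\int e^{itu}/\cosh(\pi t)\,dt=1/\cosh(u/2)$. So Theorem~\ref{thm:upper} applies with $B=4$.

The normalized R\'enyi-$2$ correlator of $\rho$ is the Wightman correlator of the state $\rho^2/\tr\rho^2$.
\end{proof}

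\subsection{Higher-order correlators}

\begin{corollary}\label{cor:medium}
For every real $p>0$ other than $2$, the Schatten-$p$ correlator requires $n^{\Omega(\log n/\log\log n)}$ mistakes at some fixed accuracy. The same holds for the normalized R\'enyi-$k$ correlator, for every integer $k\ge3$.
\end{corollary}

\begin{proof}
The function $\tr|\rho^{1/(2p)}O\rho^{1/(2p)}|^p$ satisfies Definition~\ref{def:corr} and has profile $|t|^p$. The function $\tr[(\sigma^{1/k}O)^k]$ satisfies it too, with profile $t^k$. Under the bijection of states $\sigma=\rho^k/\tr\rho^k$, the latter becomes $\tr[(\rho O)^k]/\tr\rho^k$. Neither profile is a polynomial of degree at most two, so Case~3 of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Fidelity, trace distance and entropy}

The entropy of asymmetry in Table~\ref{tab} is the increase in entropy caused by measuring $O$ and discarding the outcome. For a $Z$-string $O\ne I$, the reference state $(I+O)/d$ is the uniform distribution on the bit strings that satisfy one parity constraint.

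\begin{corollary}\label{cor:hard}
Fix $\gamma\in(0,1)$ and let $n$ be large. Each of the following requires at least $2^{(1-\gamma)n}$ mistakes, even for $Z$-strings and for states with $S(\rho\|I/d)=\log2$:
\begin{itemize}
\item the fidelity correlator, the trace-distance correlator, and the fidelity $F(\rho,(I+O)/d)$, at accuracy $n^{-5/\gamma}$;
\item the entropy of asymmetry, at accuracy $n^{-7/\gamma}$;
\item the Schatten-$p$ correlator for $p>0$ not an even integer, at accuracy $n^{-(2p+3)/\gamma}$.
\end{itemize}
\end{corollary}

\begin{proof}
Except for $F(\rho,(I+O)/d)$, these functions satisfy Definition~\ref{def:corr}. Their profiles are found by evaluating them on a pure state.

For the remaining function, let $\rho=2VV^*/d$ be a normalized projector of rank $d/2$, and put $T=V^*OV$. Then
\[
F\big(\rho,(I+O)/d\big)=\frac2d\tr\sqrt{(I+T)/2}.
\]
This is the formula of Lemma~\ref{lem:compress} with $h(t)=\sqrt{(1+t)/2}$. When $k$ is a power of two, the proof of Theorem~\ref{thm:exp} uses the correlator only through this formula, so that proof applies here as well.

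Appendix~\ref{app} computes the following coefficients for even $k\ge2$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\text{Property}&h(\cos\theta)&|\hat h_k|\\ \hline
\text{fidelity correlator}&|\cos\theta|&2/\big(\pi(k^2-1)\big)\\
\text{trace-distance correlator}&|\sin\theta|&2/\big(\pi(k^2-1)\big)\\
\text{fidelity with }(I+O)/d&|\cos(\theta/2)|&2/\big(\pi(4k^2-1)\big)\\
\text{entropy of asymmetry}&H_2(\sin^2(\theta/2))&1/\big(k(k^2-1)\big)\\
\text{Schatten-}p&|\cos\theta|^p&\Theta_p(k^{-1-p})
\end{array}
\]
Here $H_2$ is the binary entropy. Apply Corollary~\ref{cor:exp} with $k$ a power of two in $[2n^{2/\gamma},4n^{2/\gamma}]$.
\end{proof}

The fidelity correlator remains hard at much coarser accuracy.

\begin{corollary}
For large $n$ and $1/n\le\eps\le1/32$, the fidelity correlator requires $n^{\Omega(1/\sqrt\eps)}$ mistakes on $Z$-strings. For every $A$ there is a fixed $\eps>0$ at which it requires $\exp((\log n)^A)$ mistakes on general binary observables, for all large $n$.
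\end{corollary}

\begin{proof}
Let $k=Q=2^r$ be the largest power of two with $Q^2\le1/(2\eps)$. Then $4\le Q\le\sqrt n$ and $|\hat h_k|>2/(\pi Q^2)>\eps$. Take $m=\lfloor(n-1)/r\rfloor-1$, which is at least $n^{3/4}$ for large $n$. Theorem~\ref{thm:exp} gives at least
\[
\tfrac12(m/Q)^{Q-1}\ge\tfrac12n^{(Q-1)/4}
\]
mistakes, and $Q=\Theta(1/\sqrt\eps)$. The second claim is Lemma~\ref{lem:unbounded} for $h(t)=|t|$.
\end{proof}

\appendix
\section{Fourier Coefficients of the Profiles}\label{app}

\paragraph{Powers of the cosine.}
For $h(t)=|t|^p$, Cauchy's beta integral gives
\[
\hat h_{2l}=\frac{2^{-p}\,\Gamma(p+1)}{\Gamma(1+p/2+l)\,\Gamma(1+p/2-l)}.
\]
For $l>p/2$, the reflection formula turns this into
\[
|\hat h_{2l}|=\frac{2^{-p}\,\Gamma(p+1)\,|\sin(\pi p/2)|}{\pi}\cdot\frac{\Gamma(l-p/2)}{\Gamma(l+1+p/2)}.
\]
This is $\Theta_p(l^{-1-p})$ unless $p$ is an even integer. For $p=1$ it equals $2/(\pi(4l^2-1))$. The function $|\sin\theta|$ is a translate of $|\cos\theta|$, so its coefficients have the same moduli. The $k$-th coefficient of $|\cos(\theta/2)|$ is the $2k$-th coefficient of $|\cos\theta|$.

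\paragraph{Binary entropy.}
Start from the classical series
\[
-\log\sin^2(\theta/2)=2\log2+2\sum_{j\ge1}\frac{\cos j\theta}{j},
\]
which converges in $L^2$, and multiply by $\sin^2(\theta/2)=(1-\cos\theta)/2$. For $k\ge2$, the coefficient of $\cos k\theta$ in the product is
\[
\frac1k-\frac12\Big(\frac1{k-1}+\frac1{k+1}\Big)=-\frac1{k(k^2-1)}.
\]
The other term of $H_2(\sin^2(\theta/2))$ is obtained by the shift $\theta\mapsto\theta+\pi$, and contributes the same amount when $k$ is even. Since $\hat h_k$ is half the coefficient of $\cos k\theta$, we get $\hat h_k=-1/(k(k^2-1))$ for even $k\ge2$.

\end{document}
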